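# Tight Bounds for Reference by Description in Worst-Case Graphs with Constant Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender who mentions an entity can rarely count on a unique name, and her view of the world differs from the receiver's. Guha and Gupta estimated the size of the descriptions she needs when the world is a random graph, and asked for results without statistical assumptions. We give such results for targets that are separated from their namesakes by a small fixed margin in normalized edit distance, when the disagreement $\varepsilon$ between the two views stays a constant below half that margin. Suppose the target's name has $A_x\ge1$ bits of ambiguity, names have $A_d$ bits of ambiguity on average, and the parties share random bits. Then the worst-case cost of a reference is
$$\Theta\big(A_x+\varepsilon A_d(A_x+A_d^2)\big)$$
bits. One message achieves this, and no interactive protocol does better. For simple graphs on $N$ nodes with no names at all, the cost is $\Theta(\log N+\varepsilon\log^3N)$. The upper bound rests on a random description with $O((1+A_d)(A_x+A_d^2))$ arcs, drawn without access to the receiver's view. In the worst case, no asymptotically smaller description is true of the target alone.

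## 1 Introduction

A library tells another library that it has acquired a letter by 'J. Smith'. The name fits thousands of people, so it adds that this Smith wrote to a Brown and was published by a Taylor. Those names are ambiguous too, and the two catalogues disagree about some of the facts. How much has to be said before the second library knows who is meant?

Guha and Gupta [13] call this problem *Reference by Description*. They model the domain as a labelled graph and a description as a subgraph, and they relate the size of descriptions to the ambiguity of names. When no names are shared, they arrive at descriptions with order $\log^2N$ arcs.

Their analysis assumes that the graph comes from an ergodic process and that the sender knows the receiver's view. They list the removal of both assumptions as open problems. The first matters because a random graph has no large partial symmetries. A structured graph can have many, and then a long description can fit the wrong node exactly.

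This paper studies graphs and errors that are chosen by an adversary. We ask three questions. If the sender's whole graph would identify the target, does a short message also identify it? How do the ambiguity of names and the disagreement about facts combine to set the cost? Does a conversation do better than a single message?

For targets with a small fixed margin, and noise a constant below half of it, we answer all three up to constant factors. Without names, the price of constant noise turns out to be $\log^3N$ bits.

## 2 Background

The closest work is that of Guha [12] and Guha and Gupta [13], who treat stochastic graphs. Research on graph alignment (for example [7], [16]) also assumes a random model, and gives the algorithm both graphs in full.

For arbitrary dense graphs, related work concerns approximate isomorphism. Arora, Frieze and Kaplan [2] approximate edit distance in quasi-polynomial time. Dahan, Grohe, Neuen and Novotný [8] show that Weisfeiler–Leman refinement of logarithmic dimension separates graphs that are far apart; see [9] for lower bounds. Testing isomorphism to a known graph takes about $\sqrt N$ queries [10]. Its noise-tolerant version takes about $N$ queries [6], and [6] also considers communication. These results do not give a message of polylogarithmic length.

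Khot and Naor [15] used quotients of the hypercube by linear codes to prove non-embeddability results. Andoni, Indyk and Krauthgamer [1] obtained from such quotients a communication bound for earth mover distance that is linear in the dimension. Our lower bounds use the same Fourier argument. They also use the idea, due to Cai, Fürer and Immerman [5] and made robust in [20], of hiding linear equations in the symmetries of a graph.

Our upper bounds use conditioning to remove correlations, as in [18] and [21], and the compression of a sample against the receiver's prior, as in [4] and [14]. Our distance between views is of Gromov–Wasserstein type [17]. Our margin is a one-node analogue of robust self-ordering [11].

We make two contributions. The first is a decoder that needs no assumption on the graph and tolerates noise up to half the margin, less an arbitrarily small constant. The second is a family of $N$-node graphs whose isomorphisms carry a code with dual distance of order $\log^3N$. This family shows that the resulting message length is optimal.

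## 3 Communication model

Fix a finite set $\Sigma$ of arc labels. The absence of an arc counts as a label. Logarithms are to base 2.

1. The sender's *view* is a finite set $V$ of named nodes, a probability distribution $\mu$ on $V$, and a label $G(p,q)\in\Sigma$ for each ordered pair. The weights $\mu$ say how prominent each node is. Uniform weights are the main case.

2. The receiver's view is a finite set $W$ of named nodes, a distribution $\lambda$, and a non-empty set $K(p,q)\subseteq\Sigma$ of labels that he considers possible for each pair. His view is *complete* if all these sets are singletons.

3. A *correspondence* is a coupling $\kappa$ of $\mu$ and $\lambda$ that pairs only nodes with the same name. With uniform weights, any name-preserving bijection is an example. Neither party is given a correspondence.

4. An *instance* consists of the two views, a *target* $v\in V$, and its *referent* $u\in W$, which has the same name. The receiver knows this name. The nodes of $W$ that carry it are the *candidates*.

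5. After the instance is fixed, the parties draw shared random bits and exchange messages. They succeed if the receiver outputs $u$.

A *description* of $v$ is a set of labelled arcs of the sender's view, with the names of their endpoints and with $v$ marked. It is *true of* a node $u'$ in a complete view if some name-preserving injection of its nodes sends $v$ to $u'$ and preserves the listed labels.

## 4 Quantifying sharing

### 4.1 Shared language

An instance has *ambiguities at most* $(A_x,A_d)$ if there are at most $2^{A_x}$ candidates and $H(\text{node}\mid\text{name})\le A_d$ under $\lambda$. These correspond to the two ambiguity parameters of [13]. If all $N$ nodes have the same name and weight, both equal $\log N$.

### 4.2 Shared domain knowledge

Let $(p,p')$ and $(q,q')$ be independent draws from $\kappa$. An instance has *noise at most* $\varepsilon$ if some correspondence satisfies
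$$\tfrac12\Pr[G(p,q)\notin K(p',q')]+\tfrac12\Pr[G(v,q)\notin K(u,q')]\le\varepsilon. \tag{1}$$
The first term measures disagreement about the domain, and the second measures disagreement about the target. The errors may be placed anywhere.

### 4.3 Margin

For candidates $u,u'$ and a distribution $\kappa$ on $W\times W$, put
$$\Phi_{u,u'}(\kappa)=\tfrac12\Pr[K(p,q)\cap K(p',q')=\emptyset]+\tfrac12\Pr[K(u,q)\cap K(u',q')=\emptyset]. \tag{2}$$
The *separation* $\operatorname{sep}(u,u')$ is the minimum of (2) over correspondences of the receiver's view with itself. It measures how much he would have to be wrong about in order to mistake one node for the other. The *margin* of $u$ is its least separation from another candidate.

The margin limits what can be done even with unlimited communication.

**Proposition 1.** *If $\operatorname{sep}(u,u')\le2\varepsilon$, then some sender's view and target have noise at most $\varepsilon$ both with referent $u$ and with referent $u'$.*

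## 5 Message size for unambiguous reference

**Problem statement.** Consider all instances with a complete receiver's view, ambiguities at most $(A_x,A_d)$, noise at most $\varepsilon$, and a referent of margin at least $\gamma$. Let $C$ be the least $c$ such that some protocol exchanges at most $c$ bits and succeeds with probability at least $2/3$ on each of them.

**Theorem 1.** *Fix $\Sigma$ with $|\Sigma|\ge4$, and fix $0<\delta<\gamma\le1/5000$. For all $A_x\ge1$, $A_d\ge0$ and $0\le\varepsilon\le(\gamma-\delta)/2$,*
$$C=\Theta\big(A_x+\varepsilon A_d(A_x+A_d^2)\big). \tag{3}$$
*The upper bound uses one message. It holds for every $\Sigma$ and every $\gamma\le1$, with a constant depending only on $\delta$ and $|\Sigma|$. The lower bound allows any number of rounds, and its constant is absolute.*

The size of the graph does not appear in (3). The term $A_x$ is the cost of choosing among the candidates. The other term can be read off the hard instances. There, the parties must settle order $A_x+A_d^2$ binary questions about how their views line up, and each question costs order $\varepsilon A_d$ bits.

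We now look at particular settings. All proofs are in the appendices.

### 5.1 Literal descriptions

A *random $(D,L)$-description* is drawn as follows. The sender samples nodes $p_1,\dots,p_D$ independently from $\mu$. She states their names and the $D$ labels $G(v,p_i)$. She also states $G(p_i,p_j)$ for $L$ independent uniformly random pairs $i\ne j$.

**Theorem 2.** *Let $A_x\ge1$ and $A_d\ge0$.*

*(a) For $0<\delta<1$ there are*
$$D=O\!\left(\frac{A_x}{\delta^2}+\frac{(1+A_d)^2}{\delta^4}\right),\qquad L=O\!\left(\frac{(1+A_d)D}{\delta^2}\right)$$
*and a decoding rule with the following property. Take any instance with ambiguities at most $(A_x,A_d)$ and noise at most $\varepsilon$; the receiver's view need not be complete. From a random $(D,L)$-description, with probability at least $9/10$, the receiver finds a candidate $\hat u$ with $\operatorname{sep}(u,\hat u)<2\varepsilon+\delta$. In particular $\hat u=u$ if the margin is at least $2\varepsilon+\delta$.*

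*(b) There is an instance with four labels, identical views, ambiguities at most $(A_x,A_d)$ and margin at least $1/440$, in which every description that is true of the referent alone has $\Omega((1+A_d)(A_x+A_d^2))$ arcs.*

For fixed $\delta$, the numbers of arcs in (a) and (b) have the same order. In the worst case, choosing the most salient facts saves only a constant factor over choosing facts at random.

### 5.2 Purely structural reference

For simple graphs $G,G'$ on $N$ nodes, define
$$\operatorname{dist}((G,v),(G',u))=\min_{\pi}\Big(\tfrac12\Pr[G(p,q)\ne G'(\pi p,\pi q)]+\tfrac12\Pr[G(v,q)\ne G'(u,\pi q)]\Big).$$
Here $\pi$ ranges over bijections with $\pi v=u$, and $p,q$ are independent uniform nodes.

**Theorem 3.** *Fix $0<\delta<\gamma\le1/5000$. Let $N$ be sufficiently large and $0\le\varepsilon\le(\gamma-\delta)/2$. The sender holds $(G,v)$, the receiver holds $G'$, and no names are shared. They are promised a node $u$ with*
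$$\operatorname{dist}((G,v),(G',u))\le\varepsilon,\qquad \operatorname{dist}((G',u),(G',u'))\ge\gamma\quad\text{for all }u'\ne u.$$
*In the worst case, the receiver needs*
$$\Theta(\log N+\varepsilon\log^3N)$$
*bits of communication to output $u$ with probability $2/3$. One message and private randomness suffice. Interaction and shared randomness do not reduce the order.*

### 5.3 Language vs knowledge trade off

With unique shared names, a reference costs $\log N$ bits. Theorem 3 says that giving up all names multiplies the worst-case cost by $\Theta(1+\varepsilon\log^2N)$. Shared knowledge therefore replaces shared language at constant overhead exactly when $\varepsilon=O(1/\log^2N)$.

### 5.4 Unknown receivers

The description in Theorem 2(a) depends on the receiver only through the bounds $A_x$, $A_d$ and $\delta$, so it can be broadcast. Each receiver who meets these bounds and has margin at least $2\varepsilon+\delta$ decodes it with probability $9/10$. It does not matter which facts he lacks or has wrong. Proposition 1 shows that the factor 2 in this condition cannot be lowered.

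## 6 Conclusion

For targets with a small fixed margin, and noise a constant below half of it, equation (3) gives the worst-case cost of reference with no statistical assumption on the graph or the errors. Several questions remain.

- Our upper bounds grow polynomially in $1/\delta$, and we have not determined the right power. In very sparse graphs with uniform weights, all margins are tiny and the bounds say little.
- The decoder uses exhaustive search. We make no claim that it can be made efficient.
- Names may be ambiguous in our model, but the two parties assign them consistently. The cost of inconsistent names is open.

## Appendices

Appendix A proves Proposition 1, Theorem 2(a) and the upper bound of Theorem 1. Appendix B proves the lower bound of Theorem 1 and Theorem 2(b). Appendix C proves Theorem 3.

## A Derivation of the upper bounds

We write TV for total variation distance and KL for relative entropy in bits. Pinsker's inequality gives $\mathrm{TV}\le\sqrt{\mathrm{KL}}$.

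### A.1 Two facts about separation

*Proof of Proposition 1.* Let $\kappa$ attain $\operatorname{sep}(u,u')$. The sender's nodes are the triples $(p,p',\beta)$ with $\kappa(p,p')>0$ and $\beta\in\{0,1\}$. Such a node has weight $\kappa(p,p')/2$ and the name of $p$. Add a new node $v$ of weight zero, treated as $(u,u',0)$.

Label the arc from $(p,p',\cdot)$ to $(q,q',\beta)$ by an element of $K(p,q)\cap K(p',q')$ if there is one. Otherwise use an element of $K(p,q)$ when $\beta=0$, and of $K(p',q')$ when $\beta=1$. Projection to either coordinate is a correspondence, and it makes the left side of (1) equal to $\operatorname{sep}(u,u')/2$. ∎

**Lemma 1.** *Let $\kappa$ be any distribution on $W\times W$. Suppose it has marginals $\kappa_1,\kappa_2$ and gives mass $\rho$ to pairs with different names. Then*
$$\Phi_{u,u'}(\kappa)\ge\operatorname{sep}(u,u')-\tfrac32\big(\rho+\mathrm{TV}(\kappa_1,\lambda)+\mathrm{TV}(\kappa_2,\lambda)\big).$$

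*Proof.* Delete the mass on pairs with different names. Multiply the mass of every other pair $(p,p')$ in the support by $\min\{1,\lambda(p)/\kappa_1(p),\lambda(p')/\kappa_2(p')\}$. The total mass removed is at most $\rho+\mathrm{TV}(\kappa_1,\lambda)+\mathrm{TV}(\kappa_2,\lambda)$.

Both marginals are now at most $\lambda$, and their deficits have equal mass on each name. Coupling the deficits within names gives a correspondence $\kappa^*$, and $\mathrm{TV}(\kappa,\kappa^*)$ is at most the mass removed. By (2), $|\Phi_{u,u'}(\kappa)-\Phi_{u,u'}(\kappa^*)|\le\frac32\mathrm{TV}(\kappa,\kappa^*)$. ∎

### A.2 Representative tuples

A description may fit the wrong candidate through a few atypical nodes. We show that the receiver can discard, in advance, a small set of tuples that accounts for all such accidents.

Put
$$\theta=\delta/10,\qquad B=40(1+A_d),\qquad \eta=2^{-2A_x}/40,\qquad T=\lceil2B/\theta^2\rceil,$$
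$$D=T+\big\lceil(TB+\log(1/\eta))/\theta^2\big\rceil,\qquad L=\lceil BD/\theta^2\rceil.$$
These values of $D$ and $L$ have the orders stated in Theorem 2.

Let $\iota(p)=-\log\lambda(p\mid\text{name of }p)$, with $\iota(p)=\infty$ if $\lambda(p)=0$. Call $w\in W^D$ *light* if $\sum_i\iota(w_i)\le BD$. By Markov's inequality, a tuple drawn from $\lambda^D$ is light with probability at least $39/40$. Given its names, a light tuple has probability at least $2^{-BD}$. So at most $2^{BD}$ light tuples have any given sequence of names.

For tuples $w,w'$, define the empirical form of (2):
$$\hat\Phi_{u,u'}(w,w')=\tfrac12\Pr_{i\ne j}[K(w_i,w_j)\cap K(w'_i,w'_j)=\emptyset]+\tfrac12\Pr_i[K(u,w_i)\cap K(u',w'_i)=\emptyset].$$

**Lemma 2.** *For all candidates $u,u'$ there is $E_{u,u'}\subseteq W^D$ with $\lambda^D(E_{u,u'})\le\eta$ and the following property. Any two light tuples $w,w'\notin E_{u,u'}$ with the same sequence of names satisfy*
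$$\hat\Phi_{u,u'}(w,w')>\operatorname{sep}(u,u')-4\theta.$$

*Proof.* Call $(w,w')$ *bad* if both tuples are light, their names agree, and the inequality fails. Form the bipartite graph of bad pairs, and give each tuple on either side capacity $\lambda^D(w)$. A vertex cover of capacity at most $\eta$ would give the required set, so suppose there is none.

By max-flow min-cut, there is then a flow of value greater than $\eta$. Normalize it, and average over simultaneous permutations of the $D$ positions. This gives a random bad pair $(X,X')$ such that the pairs $Z_i=(X_i,X'_i)$ are exchangeable. The laws of $X$ and $X'$ are each at most $\lambda^D/\eta$, so each has relative entropy at most $\log(1/\eta)$ with respect to $\lambda^D$.

*Step 1: partners carry little information.* The node $X_i$ determines the name of $X'_i$. By Gibbs' inequality, exchangeability and lightness,
$$H(X'_i\mid X_i)\le H(X'_i\mid\text{name of }X'_i)\le\mathbb E\,\iota(X'_i)\le B.$$
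The same holds with $X$ and $X'$ exchanged.

*Step 2: conditioning preserves the marginals.* For $t\le T$ let $\Delta_t=\mathbb E\,\mathrm{KL}(\mathrm{Law}(X_D\mid Z_{\le t})\,\|\,\lambda)$. Relative entropy to a product measure is superadditive over coordinates, so
$$\begin{aligned}(D-t)\Delta_t&\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_{>t}\mid Z_{\le t})\,\|\,\lambda^{D-t}\big)\\&=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_{>t}\mid X_{\le t})\,\|\,\lambda^{D-t}\big)+I(X_{>t};X'_{\le t}\mid X_{\le t})\\&\le\log(1/\eta)+tB.\end{aligned}$$
Hence $\Delta_t\le\theta^2$. The same bound holds for $X'_D$.

*Step 3: conditioning removes correlation.* By Steps 1 and 2,
$$\sum_{t=0}^{T-1}I(Z_D;Z_{t+1}\mid Z_{\le t})=I(Z_D;Z_{\le T})\le\Delta_T+H(X'_D\mid X_D)\le2B.$$
So some $t<T$ has $I(Z_D;Z_{t+1}\mid Z_{\le t})\le\theta^2$. Fix this $t$.

*Step 4: the contradiction.* Let $\kappa$ be the conditional law of $Z_D$ given $Z_{\le t}$. It is also the conditional law of $Z_{t+1}$. By Pinsker's and Jensen's inequalities, the conditional law of $(Z_{t+1},Z_D)$ has expected TV distance at most $\theta$ from $\kappa\otimes\kappa$. Likewise each marginal of $\kappa$ has expected TV distance at most $\theta$ from $\lambda$. Exchangeability and Lemma 1 give
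$$\mathbb E\,\hat\Phi_{u,u'}(X,X')\ge\mathbb E\,\Phi_{u,u'}(\kappa)-\tfrac12\theta\ge\operatorname{sep}(u,u')-\tfrac72\theta.$$
This is impossible, because $(X,X')$ is always bad. ∎

Call a tuple *representative* if it is light and lies in none of the sets $E_{u,u'}$. There are at most $2^{2A_x}$ such sets, so a tuple drawn from $\lambda^D$ is representative with probability at least $19/20$. This notion does not depend on the sender's view.

### A.3 Decoding: proof of Theorem 2(a)

For a candidate $u'$ and a tuple $w$, let
$$e(u',w)=\tfrac12\Pr_{i\ne j}[G(p_i,p_j)\notin K(w_i,w_j)]+\tfrac12\Pr_i[G(v,p_i)\notin K(u',w_i)].$$
Let $\hat e(u',w)$ be the same quantity computed from the labels received, so that its first average runs over the $L$ sampled pairs. The receiver minimizes $\hat e$ over candidates and over representative tuples with the stated names. He outputs the candidate $\hat u$ of a minimizer $(\hat u,\hat w)$, or any candidate if there is no such tuple.

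We prove slightly more than is stated. *The guarantee holds even if up to a fraction $\theta$ of the labels in each of the two groups is altered.*

Let $\kappa$ satisfy (1). For the analysis, draw $w^*$ so that the pairs $(p_i,w^*_i)$ are independent with law $\kappa$. Consider three events.

1. *The tuple $w^*$ is representative.* This fails with probability at most $1/20$.

2. *We have $e(u,w^*)\le\varepsilon+\theta$.* The mean is at most $\varepsilon$, and changing one pair changes the value by at most $3/(2D)$. By the bounded differences inequality, this fails with probability at most $\exp(-8\theta^2D/9)<1/40$.

3. *Before any alteration, $|\hat e-e|\le\theta$ for all candidates and all light tuples with the stated names.* The difference does not depend on the candidate. Given the $p_i$, Hoeffding's inequality and a union bound give failure probability at most $2^{BD}\cdot2\exp(-8\theta^2L)<1/40$.

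All three hold with probability at least $9/10$. After alteration we still have $|\hat e-e|\le2\theta$, so
$$e(\hat u,\hat w)\le e(u,w^*)+4\theta\le\varepsilon+5\theta.$$
If two sets of labels are disjoint, the sender's label is missing from at least one of them. Therefore
$$\hat\Phi_{u,\hat u}(w^*,\hat w)\le e(u,w^*)+e(\hat u,\hat w)\le2\varepsilon+6\theta.$$
Lemma 2 gives $\operatorname{sep}(u,\hat u)<2\varepsilon+10\theta=2\varepsilon+\delta$. ∎

### A.4 Compression: the upper bound of Theorem 1

The receiver can predict most of the description, so the sender need not transmit all of it.

The two views give the same distribution on names, because a correspondence exists. The parties can therefore draw the $D$ names and the $L$ index pairs from shared randomness. Call these the *frame*.

Given the frame, let $P$ be the law of the following string in $\Sigma^{D+L}$. Draw the $p_i$ from $\mu$ conditioned on their names, and list the labels of the description. Then replace each label, independently with probability $\theta/100$, by a uniform one. By Markov's inequality and A.3, a string drawn from $P$ decodes to $u$ with probability at least $0.88$, averaged over frames.

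For each candidate $u'$, the receiver applies the same procedure to his own view with target $u'$, and obtains a law $Q_{u'}$. Let $Q$ be the average of these laws. Then $Q\ge2^{-A_x}Q_u$.

Couple the samples behind $P$ and $Q_u$ through $\kappa$. Before replacement, the two strings differ in at most $2\varepsilon L$ places on average, by (1) and $D\le L$. Each differing place contributes at most $\Lambda=\log(100|\Sigma|/\theta)$ to the relative entropy. By convexity, the mean of $\mathrm{KL}(P\|Q_u)$ over frames is at most $2\varepsilon\Lambda L$.

Under $P$, the negative part of $\log(P/Q_u)$ has mean less than 1. Put
$$c=\lceil A_x+100(2\varepsilon\Lambda L+1)\rceil.$$
By Markov's inequality, a string $x$ drawn from $P$ satisfies $P(x)\le2^cQ(x)$ with probability at least $0.99$.

Let $M=|\Sigma|^{D+L}$. The shared randomness lists independent uniform pairs $(x_j,r_j)\in\Sigma^{D+L}\times[0,1]$, and an independent $(c+10)$-bit hash of each index $j$. The sender takes the first $j$ with $r_j\le P(x_j)$ and sends its hash. Her string $x_j$ has law $P$, and $j\le5M$ except with probability $e^{-5}$.

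The receiver lists all $j\le5M$ with $r_j\le2^cQ(x_j)$, and decodes the string of a listed index with the right hash. His list has expected size at most $5\cdot2^c$. So a wrong index matches with probability at most $5/1024$.

The protocol succeeds with probability at least $0.85$ and sends $A_x+O(1+\varepsilon L)$ bits. Since $A_x\ge1$ and $\varepsilon\le1$, this is $O(A_x+\varepsilon A_d(A_x+A_d^2))$. ∎

## B Derivation of the lower bounds

Vectors are over $\mathbb F_2$, and $|x|$ denotes Hamming weight.

### B.1 Hard families

We construct complete views $G_t$, indexed by $t\in\mathbb F_2^n$, with labels in $\mathbb F_2^2$. They all have the same nodes, names and weights. The *ordinary* nodes have equal weights. The *special* nodes are the candidates. They have weight zero and share a name of their own. Each special node has a *parity* in $\mathbb F_2$, and the target $u_0$ has parity 0.

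The views form a *hard family of strength $S$* if there are a subspace $U\subseteq\mathbb F_2^n$ and a vector $f$ with the following properties.

- **(H1)** The names of two ordinary nodes $p,q$ determine a coordinate of $t$, which is uniform when $p,q$ are independent and uniform. The label $G_t(p,q)$ depends on $t$ only through that coordinate. No other label depends on $t$.
- **(H2)** For all $t$, $w\in U$ and $\beta\in\mathbb F_2$, some name-preserving isomorphism $G_t\to G_{t+w+\beta f}$ takes $u_0$ to a node of parity $\beta$.
- **(H3)** Every $\tau\in U^\perp$ with $\langle\tau,f\rangle=1$ has $|\tau|>S$.
- **(H4)** In every $G_t$, distinct special nodes have separation at least $1/440$.

**Lemma 3.** *Suppose a hard family of strength $S$ has ambiguities at most $(A_x,A_d)$. Then $C\ge\varepsilon S/10-2$. Also, every description of $u_0$ in $G_t$ with at most $S$ arcs is true of another special node.*

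*Proof.* Choose $t$, $w\in U$ and $\beta$ uniformly and independently. Let $e\in\mathbb F_2^n$ have independent coordinates, each equal to 1 with probability $\varepsilon/20$. Give the sender $(G_t,u_0)$, and give the receiver $G_{t'}$, where
$$t'=t+e+w+\beta f.$$
By (H1) and (H2), this is an instance with noise at most $|e|/n$ whose referent has parity $\beta$. By Markov's inequality the noise is at most $\varepsilon$ with probability at least $19/20$. By (H4), a correct protocol therefore finds $\beta$ with probability at least $19/30$.

Fix the random bits of a $c$-bit protocol so that this remains true. Let $o=\pm1$ be the receiver's guess at $(-1)^\beta$. Then $\mathbb E[(-1)^\beta o]>1/4$.

Each transcript occurs on a rectangle of pairs $(t,t')$. Its contribution to this expectation is thus $\mathbb E[(-1)^\beta a(t)b(t')]$ for functions $a,b$ bounded by 1. In terms of Fourier coefficients, this equals
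$$\sum_{\tau\in U^\perp,\ \langle\tau,f\rangle=1}\hat a(\tau)\,\hat b(\tau)\,(1-\varepsilon/10)^{|\tau|}.$$
By (H3), Cauchy–Schwarz and Parseval, the sum is at most $(1-\varepsilon/10)^S$. There are at most $2^c$ transcripts, so $2^c(1-\varepsilon/10)^S>1/4$. This gives the first claim.

For the second, let $I$ be the set of at most $S$ coordinates on which the arcs of the description depend. The restriction of $f$ to $I$ lies in the restriction of $U$. Otherwise a vector supported in $I$ would violate (H3). So $w+f$ vanishes on $I$ for some $w\in U$.

By (H2), the description is true of a node of parity 1 in $G_{t+w+f}$. The isomorphism preserves names, so the image arcs also depend only on coordinates in $I$. They therefore have the same labels in $G_t$. ∎

### B.2 Codes

Let $\alpha=1/200$. The binary entropy function satisfies $H(\alpha)<1/16$ and $H(1/4)<7/8$. The second inequality gives the following, by counting.

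$(*)$ For any subspace of $\mathbb F_2^k$ of dimension at most $k/8$, some vector is at distance more than $k/4$ from it.

**Lemma 4.** *There is a constant $d_0$ such that the following hold for $d\ge d_0$ and $r\ge1$.*

*(i) Let $s=8d$. There is a subspace $Y\subseteq\mathbb F_2^s$ of dimension at most $d$ whose nonzero dual vectors all have weight more than $\alpha s$. There is a vector $h$ at distance more than $s/4$ from $Y$.*

*(ii) Let $k=8d^2$. There are $b_i,c_i\in\mathbb F_2^d$, for $i\le k$, such that all nonzero dual vectors of*
$$\mathcal C=\{(b_i^{\mathsf T}Mc_i)_{i\le k}:M\in\mathbb F_2^{d\times d}\}$$
*have weight more than $\alpha k$, and every $\xi\ne0$ has $\langle b_i,\xi\rangle=1$ for at least $k/4$ indices. There is a vector $g$ at distance more than $k/4$ from $\mathcal C$.*

*(iii) Let $k=8r$. There is an $r$-dimensional code $\mathcal D\subseteq\mathbb F_2^k$ with minimum distance more than $k/4$. There is a nonzero linear functional $\ell$ on $\mathcal D$ that is not the inner product with any vector of weight at most $\alpha k$.*

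*Proof.* The vectors $h$ and $g$ come from $(*)$.

(i) Let $Y$ be spanned by $d$ random vectors. A fixed nonzero vector lies in $Y^\perp$ with probability $2^{-d}$. At most $2^{d/2}$ vectors have weight at most $\alpha s$, so a union bound applies.

(ii) Choose all $b_i,c_i$ at random. By Hoeffding's inequality, the condition on the $b_i$ fails with probability at most $2^de^{-k/8}=o(1)$.

A vector with support $I$ of size $m\ge1$ is dual to $\mathcal C$ exactly when $\sum_{i\in I}b_ic_i^{\mathsf T}=0$. By Fourier inversion, this has probability $\mathbb E_M\,2^{-m\operatorname{rank}M}$ for uniform $M$. There are at most $4\cdot2^{j(d-j)}$ subspaces of dimension $j$, so $M$ has corank $j$ with probability at most $4\cdot2^{-j^2}$. With $m'=\min(m,2d)$,
$$j^2+(d-j)m\ge dm'-m'^2/4\ge dm'/2.$$
The probability is therefore at most $4(d+1)2^{-dm'/2}$. Summing over supports of size at most $\alpha k$ gives at most
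$$4(d+1)\Big(\sum_{m=1}^{2d}(k2^{-d/2})^m+2^{k/16-d^2}\Big)=o(1).$$

(iii) Build $\mathcal D$ by $r$ applications of $(*)$. It has $2^r$ linear functionals. At most $2^{r/2}$ vectors, including zero, have weight at most $\alpha k$. ∎

Both families below use $Y$ and $h$, together with an outer code $\mathcal C\subseteq\mathbb F_2^k$ and a vector $g$. In both cases, every vector of $\mathcal C^\perp$ that has inner product 1 with $g$ has weight more than $\alpha k$. We take $n=ks$, write $t=(t_1,\dots,t_k)$ with $t_i\in\mathbb F_2^s$, and put
$$U=\{(y_i+m_ih)_{i\le k}:y_i\in Y,\ m\in\mathcal C\},\qquad f=(g_ih)_{i\le k}.$$

Then (H3) holds with $S=\alpha^2ks$. Indeed, let $\tau\in U^\perp$ with $\langle\tau,f\rangle=1$. The vector $(\langle\tau_i,h\rangle)_i$ lies in $\mathcal C^\perp$ and has inner product 1 with $g$. So more than $\alpha k$ blocks $\tau_i$ are nonzero. Each of them lies in $Y^\perp$, and so has weight more than $\alpha s$.

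### B.3 A family of strength $\Omega(d^3)$ with two candidates

Use $k,b_i,c_i,\mathcal C,g$ from Lemma 4(ii). An ordinary node is a tuple
$$q=(a,i,j;\ x,z,y,\sigma),\qquad a,x,z\in\mathbb F_2^d,\quad i\le k,\quad j\le s,\quad y\in Y,\quad\sigma\in\mathbb F_2.$$
Its name is $(a,i,j)$, so each name is carried by $2^{2d+1}|Y|\le2^{3d+1}$ nodes. Subscripts indicate the node to which a coordinate belongs. Define
$$\operatorname{tag}(q)=y+t_i+(\langle c_i,z\rangle+\sigma g_i)h\ \in\mathbb F_2^s,$$
$$G_t(p,q)=\big(\langle b_{i_q},x_p\rangle+\langle a_p,z_q\rangle,\ \operatorname{tag}(q)_{j_p}\big).$$
The special nodes are $u_0$ and $u_1$. The node $u_\beta$ has parity $\beta$, and $G_t(u_\beta,q)=(\sigma_q+\beta,0)$. All other labels are $(0,0)$. Property (H1) holds with the coordinate $(i_q,j_p)$.

*Property (H2).* Let $w=(y_i+m_ih)_i$ with $m_i=b_i^{\mathsf T}Mc_i$. Within the name $(a,i,j)$, map
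$$(x,z,y,\sigma)\mapsto(x+Ma,\ z+M^{\mathsf T}b_i,\ y+y_i,\ \sigma+\beta).$$
Map $u_{\beta'}$ to $u_{\beta'+\beta}$. The first bit of each ordinary label is preserved because $\langle b_i,Ma\rangle=\langle a,M^{\mathsf T}b_i\rangle$. The map adds $y_i+(m_i+\beta g_i)h$ to the tag, which cancels the change in $t_i$. The labels at the special nodes are also preserved.

*Property (H4).* We use the linearity test of [3]: if $\varphi:\mathbb F_2^d\to\mathbb F_2^d$ has $\Pr[\varphi(a)+\varphi(a')\ne\varphi(a+a')]=\rho<1/6$, then $\varphi$ differs from some linear map on at most a fraction $2\rho$ of inputs.

Suppose a correspondence $\kappa$ has $\Phi_{u_0,u_1}(\kappa)=\omega<1/440$. Each of the two probabilities in (2) is then at most $2\omega$. Draw $(p,p')$ and $(q,q')$ independently from $\kappa$, and put
$$a=a_p,\qquad \xi=x_p+x_{p'},\qquad i=i_q,\qquad \zeta=z_q+z_{q'}.$$
The name of $p$ is uniform and independent of $(q,q')$, and $i$ is uniform.

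The labels at the special nodes show that $\sigma_q+\sigma_{q'}=1$ except with probability $2\omega$. Next,
$$\operatorname{tag}(q)+\operatorname{tag}(q')\in Y+\big(\langle c_i,\zeta\rangle+(\sigma_q+\sigma_{q'})g_i\big)h.$$
When the coefficient of $h$ is 1, the tags differ in more than a quarter of their positions. So this happens with probability at most $8\omega$. Together these give
$$\Pr[\langle c_i,\zeta\rangle\ne g_i]\le10\omega. \tag{4}$$

The first bits of the labels give $\Pr[\langle b_i,\xi\rangle\ne\langle a,\zeta\rangle]\le2\omega$. For each $a$, let $\varphi(a)$ be a value of $\xi$ that minimizes the probability of this event over $(q,q')$. Then
$$\Pr[\langle b_i,\varphi(a)\rangle\ne\langle a,\zeta\rangle]\le2\omega. \tag{5}$$
Take $a'$ uniform and independent, apply (5) at $a$, $a'$ and $a+a'$, and add. Except with probability $6\omega$,
$$\langle b_i,\varphi(a)+\varphi(a')+\varphi(a+a')\rangle=0.$$
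By Lemma 4(ii), $\varphi$ fails the linearity test with probability at most $24\omega<1/6$. So for some matrix $M$ we have $\varphi(a)=Ma$ except with probability $48\omega$.

Now (5) gives $\Pr[\langle a,M^{\mathsf T}b_i+\zeta\rangle\ne0]\le50\omega$. Since $a$ is uniform and independent of $(i,\zeta)$, it follows that $\Pr[\zeta\ne M^{\mathsf T}b_i]\le100\omega$. With (4),
$$\Pr_i[b_i^{\mathsf T}Mc_i\ne g_i]\le110\omega<1/4.$$
This contradicts the choice of $g$. So the family is hard, with strength $64\alpha^2d^3$.

### B.4 A family of strength $\Omega(rd)$ with $2^r$ candidates

Use $k,\mathcal D,\ell$ from Lemma 4(iii). Let $\mathcal C=\ker\ell$, and choose $g\in\mathcal D$ with $\ell(g)=1$. A vector of $\mathcal C^\perp$ that has inner product 1 with $g$ represents $\ell$, so it has weight more than $\alpha k$, as required in B.2.

An ordinary node is $q=(i,j;\,y,\sigma)$, with name $(i,j)$. Each name is carried by $2|Y|\le2^{d+1}$ nodes. For each $m\in\mathcal D$ there is a special node $u_m$ of parity $\ell(m)$. Put
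$$\operatorname{tag}(q)=y+t_i+\sigma h,\qquad G_t(p,q)=(0,\operatorname{tag}(q)_{j_p}),\qquad G_t(u_m,q)=(\sigma_q+m_{i_q},0).$$
All other labels are $(0,0)$. Property (H1) holds as before.

For (H2), write $w+\beta f=(y_i+m_ih)_i$ with $m\in\mathcal D$ and $\ell(m)=\beta$. Map $(y,\sigma)\mapsto(y+y_i,\sigma+m_i)$ within each name, and map $u_{m'}\mapsto u_{m'+m}$.

For (H4), suppose $m\ne m'$ and $\Phi_{u_m,u_{m'}}(\kappa)=\omega$. As in B.3, the tags give $\Pr[\sigma_q\ne\sigma_{q'}]\le8\omega$. The labels at the special nodes then give $\Pr_i[m_i\ne m'_i]\le10\omega$. Hence $\omega>1/40$.

So this family is hard, with strength $64\alpha^2rd$.

### B.5 The lower bound of Theorem 1, and Theorem 2(b)

Let $r=\lfloor A_x\rfloor$. First take a view with $k=8r$ uniquely named nodes of equal weight, and candidates $u_m$ of weight zero for $m\in\mathcal D$. The arc from $u_m$ to node $i$ has label $(m_i,0)$, and all other labels are $(0,0)$. Here $A_d=0$ and every margin exceeds $1/8$. Give this view to both parties, and choose the target uniformly among the candidates.

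Once the random bits are fixed, a $c$-bit protocol has at most $2^c$ possible outputs. So $2^{C-r}\ge2/3$, and $C\ge r$. Also, if a description has fewer than $r$ arcs, some nonzero $m'\in\mathcal D$ vanishes on all the coordinates that its labels use. Translating the candidates by $m'$ shows that the description is true of another candidate.

If $A_d<3d_0+1$, these bounds already have the required order. Otherwise put $d=\lfloor(A_d-1)/3\rfloor$. Both families have ambiguities at most $(A_x,A_d)$, and one of them has strength $S=\Omega(A_d(A_x+A_d^2))$. The second claim of Lemma 3 gives Theorem 2(b). The first claim gives
$$C\ge\max\{r,\ \varepsilon S/10-2\}\ge\tfrac14\,(r+\varepsilon S/10),$$
which is the lower bound in (3). ∎

## C Simple graphs without names

### C.1 The upper bound of Theorem 3

Give all nodes the same name and weight, so that $A_x=A_d=\log N$. The noise is at most $\varepsilon$. We must compare the promise about bijections with the margin, which is defined through couplings. The rounding argument follows [2].

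**Lemma 5.** *In a simple graph $G'$ on $N$ nodes,*
$$\operatorname{dist}((G',u),(G',u'))\le\operatorname{sep}(u,u')+O(N^{-1/2}\log N).$$

*Proof.* Regard $\Phi=\Phi_{u,u'}$ as a quadratic polynomial, with non-negative coefficients, in the masses of a measure. Regard a partial matching as a measure with atoms $1/N$.

By Birkhoff's theorem, an optimal $\kappa$ is a mixture of perfect matchings. Sample $J$ of them independently, where $J$ is a power of two of order $\sqrt N$. The expected value of $\Phi$ at their average is at most $\Phi(\kappa)+1/J$.

Now halve the list repeatedly. Pair up its matchings. The union of a pair consists of alternating paths and cycles. Delete $O(\sqrt N)$ edges from each union so that every component has at most $\sqrt N$ edges. In each component, keep the edges of one of the two matchings, chosen by an independent fair coin.

Consider the average of the list during one round. Deletion does not increase $\Phi$, and it removes mass $O(N^{-1/2})$. The coin flips preserve the expected measure. Different components are independent, and each contributes mass at most $N^{-1/2}$, so the flips increase the expectation of $\Phi$ by at most $N^{-1/2}$.

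After $\log J$ rounds one partial matching remains, and its expected missing mass is $O(N^{-1/2}\log N)$. Completing it increases $\Phi$ by at most $3/2$ times the missing mass. Forcing it to send $u$ to $u'$ costs a further $O(1/N)$. ∎

For large $N$ the margin is therefore at least $\gamma-\delta/2\ge2\varepsilon+\delta/2$. The protocol of A.4, with $\delta/2$ in place of $\delta$, sends $O(\log N+\varepsilon\log^3N)$ bits.

We remove the shared randomness as in [19]. There are $2^{O(N^2)}$ instances. By Hoeffding's inequality, some fixed list of $O(N^2)$ random strings gives success probability at least $2/3$ on every one of them. The sender picks a string from this list and adds its index to her message, at a cost of $O(\log N)$ bits.

### C.2 The lower bound of Theorem 3

We convert two hard families into simple graphs. One is B.3 with $d=\lfloor(\log N)/13\rfloor$. The other is B.4 with $d=d_0$ and $r=\lfloor(\log N)/2\rfloor$. For large $N$, each has $o(N)$ ordinary nodes, at most $\sqrt N$ special nodes, and $n=O(\log^3N)$. In each, all ordinary names are carried by the same number of nodes, and this number is at most $N^{1/4}$.

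*Construction.* Keep the special nodes. Add as many full copies of the ordinary node set as fit within $N$ nodes, and fill the remaining $o(N)$ places with isolated nodes. The *colour* of a copied node is its name together with its copy number. There are $J\ge N^{3/4}/2$ colours, all of the same size. Colours are not given to the parties.

Copied nodes inherit their labels from $G_t$. For copied nodes $p,q$ of different colours, define the *key* of the pair to be the unordered set
$$\{(\text{colour of }p,\ G_t(p,q)),\ (\text{colour of }q,\ G_t(q,p))\}.$$
There are at most $8J^2$ possible keys. Mark each independently with probability $1/4$, using the same marks for all $t$. Join $p$ and $q$ if their key is marked. Join a special node $u$ to a copied node $q$ if $G_t(u,q)=(1,0)$. There are no other edges. Call this graph $\Gamma_t$.

*Choice of marks.* We claim that the marks can be fixed so that the following hold for every $t$.

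1. Every copied node has degree $(1/4+o(1))N$.
2. For all permutations $\pi,\pi'$ of the copied nodes, and independent uniform copied nodes $p,q$,
$$\Pr[\Gamma_t(p,q)\ne\Gamma_t(\pi p,\pi'q)]\ge\tfrac38\Pr[\,p,\pi p\text{ differ in colour, or }G_t(p,q)\ne G_t(\pi p,\pi'q)\,]-o(1).$$

For the first statement, different colours contribute independently to the degree of a node. By Hoeffding's inequality, a deviation of $N^{7/8}$ has probability $\exp(-\Omega(\sqrt N))$. This survives a union bound over the nodes and the $2^n$ values of $t$.

For the second, ignore the pairs in which $p,q$ share a colour, or $\pi p,\pi'q$ do, or $p,\pi'q$ do. They form a fraction at most $3/J$. For every other pair in the event on the right, the keys of $(p,q)$ and $(\pi p,\pi'q)$ are distinct. Their marks then differ with probability $3/8$.

Changing one mark changes the left side by at most $4/J^2$. By bounded differences, a deviation of $N^{-1/8}$ has probability $\exp(-\Omega(N^{5/4}))$. There are only $\exp(O(N\log N))$ choices of $(t,\pi,\pi')$, so the claim follows.

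*Margins.* A special node has degree $(1/2-o(1))N$. By the first statement, its separation from any non-special node is at least $1/8-o(1)$.

Now suppose a correspondence of $\Gamma_t$ with itself has value $\omega$ in (2) for two distinct special nodes. Whenever either coordinate is not a copied node, replace it by an independent uniform copied node. This changes the value by $o(1)$ and gives a coupling with uniform marginals on the copied nodes. Let $P_1$ and $P_2$ be the two probabilities in (2) for this coupling.

The coupling is a mixture of permutations, so the second statement applies to it. Hence the probability that names differ, and the probability that labels in $G_t$ differ, are each at most $\frac83P_1+o(1)$. Project to the original nodes. By (H4) and Lemma 1,
$$\frac1{440}\le\frac12\Big(\frac83P_1+P_2\Big)+\frac32\cdot\frac83P_1+o(1)\le\frac{32}3\,\omega+o(1).$$
So every special node of $\Gamma_t$ has margin at least $1/5000$ when $N$ is large. Bijections are correspondences, so the margin promise of Theorem 3 holds.

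*Communication.* The isomorphisms in (H2), applied within each copy, preserve colours and labels. They therefore preserve keys, and give isomorphisms $\Gamma_t\to\Gamma_{t+w+\beta f}$.

Changing $t$ to $t+e$ alters at most a fraction $2|e|/n$ of the pairs of $\Gamma_t$, and no pair at a special node. The noise is thus still at most $|e|/n$, and it is attained by a bijection. So the proof of the first claim of Lemma 3 applies unchanged, with non-special outputs given parity 0. For the family from B.3 it gives $\Omega(\varepsilon\log^3N)-2$ bits.

For the family from B.4, give the same graph to both parties and choose the target uniformly among the $2^r$ special nodes. The counting argument of B.5 gives $r=\Omega(\log N)$ bits. The larger of the two bounds is $\Omega(\log N+\varepsilon\log^3N)$. ∎
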